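# Stereotype Amplification by Calibrated Models: Tight Bounds for Every Synthetic Label Pipeline

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that make decisions about people are increasingly trained on labels written by earlier models. We ask how strongly this process can tie predictions to a stereotype when every model is calibrated on its own training labels. We answer this for every rule that mixes real and synthetic labels in prescribed proportions, working at the population level with a fixed feature distribution. Each rule defines an electrical network. We prove that the worst-case squared amplification of a stereotype, divided by the stereotype's variance and by the score variance lost, equals the *effective resistance* of this network. A nonlinear variant of resistance determines, up to absolute constants, the worst-case amplification relative to the uncertainty that the last model reports. On atomless populations, calibrated models can approach every reassignment of the true scores among individuals exactly when the resistance diverges. Keeping all past data does not keep the resistance bounded. A real fraction $\beta$ in each generation gives limiting resistance $\beta^{-1/2}$, and pooling many such generations lowers it to at most $2+o(1)$. Finally, we study ridge regression with recalibration, for linear outcomes and features whose covariance has a single spike along a stereotype. Below an explicit fraction of real data, an arbitrarily weak association with the stereotype grows to a time-averaged strength that is bounded below independently of its initial size.

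## 1 Introduction

Representational harms become allocative harms when a decision rule comes to rely on a stereotype. Livni Navon, Reingold and Shen (2025) made this reliance measurable. They describe a stereotype by a *stereotype predictor*, a score that tracks membership in a protected group, and audit a model by its covariance with that score. They advise enforcing parity only against stereotypes that are weakly related to the labels, and they identify multiaccuracy with the absence of bias amplification.

This advice concerns one model trained on real labels. Their paper closes by asking what happens when more and more of the input is synthetic. Experiments show that bias can grow across generations of models (Wyllie et al., 2024; Proskurina et al., 2026), and the usual remedies are to add real data or to keep old data. Existing guarantees mostly treat one mixing rule at a time. They also assume either a particular model family or that every model nearly preserves the bias statistic in question. The second assumption is hard to check when we do not know which stereotype to look for.

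Our goal is to determine what can be guaranteed for *all* stereotypes and *all* mixing rules, assuming only that each model is calibrated on the labels it was given. The answer is not a function of the fraction of real data, or of the number of models that a label has passed through. It depends on the shape of the network along which labels travel.

### 1.1 Our Contributions

**A Resistance for Every Pipeline:** We attach to each mixing rule its effective resistance $R$ and a nonlinear counterpart $1/\Gamma$. Neither depends on the population, the stereotype or the learner. Throughout, synthetic labels are sampled from predicted probabilities and sampling error is not modelled.

**A Guide to Training on Synthetic Labels:** We answer three questions for arbitrary pipelines.

- *How much can a stereotype be amplified?* Relative to the score variance lost, the worst case is exactly $R$ (Theorem 5.1). Relative to the uncertainty reported by the last model, it is $\Theta(1/\Gamma)$ (Theorem 5.2). Both upper bounds tolerate calibration error.
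- *When can a stereotype replace the outcome?* On an atomless population, suitably chosen calibrated models approach any rearrangement of the true scores if and only if $R\to\infty$ (Theorem 5.3, Corollary 5.4). In that limit, a typical label passes only through models that would pass every multiaccuracy audit on their own training labels.
- *Does removing a stereotype in every generation help?* It need not. On an explicit population, when $R$ is large, a sequence of optimal demographic parity corrections turns an unbiased predictor into an almost pure stereotype (Theorem 5.5).

**Standard Pipelines and a Case Study** We evaluate the resistance of the common mixing rules (Proposition 6.1). We then show that amplification needs no adversary. For linear outcomes and a single-spike feature covariance, ridge regression followed by recalibration has a sharp real-data threshold, below which it creates a stereotype (Theorem 7.1).

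## 2 Related Work

**Bias Amplification** Zhao et al. (2017) measured amplification by a single model. The closest theory for many generations is due to Taori & Hashimoto (2023). If a learner shifts a given statistic by at most $\alpha$ and a fraction $\beta$ of new data is real, they bound the total shift by $\alpha/\beta$. Their "consistent calibration" refers to that statistic. We assume ordinary calibration, which refers to no stereotype, and we bound amplification by quantities computed from the scores. The two guarantees are complementary. Their factor is the depth of the pipeline, which can be much larger than its resistance.

**Model Collapse** Training on generated data can degrade a model (Shumailov et al., 2024). Real data can stabilize the process (Bertrand et al., 2024; Hardt, 2026), and so can accumulating data (Gerstgrasser et al., 2024; Dey & Donoho, 2024). Barzilai & Shamir (2025) show that the latter conclusion needs regularity assumptions. Repeated self-training acts as a spectral filter (Mobahi et al., 2020; Wu et al., 2026). Our case study adds recalibration to this filter, and the resulting transition resembles condensation in the selection–mutation model of Kingman (1978).

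**Repeated Projections and Averaging** Much is known about a simple chain. Many small projections can rotate a vector almost without loss (Aharonov & Vardi, 1980), and repeated averaging can approximate a permutation (Kolmes & Fisch, 2020; Czartowski et al., 2023). Our subject is pipelines that mix their sources. For fixed projections, the inequality in Theorem 5.1 says that the pipeline is an averaged operator, and the rules of Combettes & Yamada (2015) give such bounds for compositions and convex combinations. Those rules ignore shared ancestry and can lose an unbounded factor (Section 6). Rotating by a harmonic function is the spin-wave idea of statistical physics (McBryan & Spencer, 1977). Lemma A.2 is a pathwise form of the inequality of Davis (1970), in the spirit of Beiglböck & Siorpaes (2015).

## 3 Preliminaries

Let $(x,y)\sim\mathcal D$ with $x\in\mathcal X$ and $y\in\{0,1\}$. Write $p^*(x)=\mathbb E[y\mid x]$ and $\mu=\mathbb E[y]$, and let $g:\mathcal X\to\{0,1\}$ indicate the protected group. A predictor is a measurable function $\mathcal X\to[0,1]$. Norms and inner products of predictors are those of $L^2(\mathcal D)$. The population is *atomless* if the distribution of $x$ is atomless. We take the next two definitions from Livni Navon et al. (2025).

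**Definition 3.1.** *A predictor $s$ is a stereotype predictor for $g$ if $\Pr[g=1\mid s=r]$ increases with $r$.*

**Definition 3.2.** *A predictor $p$ satisfies $\alpha$-demographic parity with respect to $s$ if $|\mathrm{Cov}(p,s)|\le\alpha$. It satisfies $\alpha$-covariance multiaccuracy if $|\mathrm{Amp}(p,s)|\le\alpha$, where*
$$\mathrm{Amp}(p,s)=\mathrm{Cov}(p,s)-\mathrm{Cov}(y,s).$$

Our upper bounds hold for every function $s:\mathcal X\to[0,1]$, so they cover all stereotypes of all groups at once.

## 4 Auditing a Pipeline: The Lineage of a Label

**Definition 4.1** (Pipeline). *A pipeline with $T$ generations is an array $w_{tj}\ge0$, for $0\le j<t\le T$, with $\sum_j w_{tj}=1$ for each $t$. A run is a sequence of predictors $p_1,\dots,p_T$, and we set $p_0=p^*$. Generation $t$ is trained on labels with conditional mean*
$$\bar p_t=\sum_{j<t}w_{tj}\,p_j .$$

Thus a fraction $w_{t0}$ of the labels is real, and a fraction $w_{tj}$ is sampled from model $j$.

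**Definition 4.2.** *A run is calibrated if $\mathbb E[\bar p_t\mid p_t]=p_t$ for all $t$. It is cautious if $\langle p_t-\mu,\ \bar p_t-p_t\rangle\ge0$ for all $t$. The calibration error of generation $t$ is $\varepsilon_t=\mathbb E\,|\mathbb E[\bar p_t\mid p_t]-p_t|$.*

Calibrated runs are cautious. So are runs in which each $p_t$ minimizes squared loss on its training labels over a convex set containing the constant $\mu$. This includes the squared-loss optimal predictor under demographic parity or equal opportunity with respect to any set of stereotypes.

Many familiar rules are *corpus pipelines*. After generation $t$, a fraction $q_t\in(0,1]$ of the corpus is new, and a fraction $\beta\in[0,1)$ of the new labels is real. Writing $\delta_j$ for the point mass at $j$,
$$w_1=\delta_0,\qquad w_{t+1}=(1-q_t)\,w_t+q_t\big(\beta\delta_0+(1-\beta)\delta_t\big).$$

- **Replace**: $q_t=1$ and $\beta=0$. Each model sees only its predecessor.
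- **Mix**: $q_t=1$ and $\beta>0$. Each model also sees a fixed share of real labels.
- **Accumulate**: $q_t=1/(t+1)$ and $\beta=0$. Nothing is discarded.
- **Accumulate with fresh data**: $q_t\to0$, $\sum_t q_t=\infty$ and $\beta>0$, as in Taori & Hashimoto (2023).

### 4.1 Amplification Through Resistance

Trace a label back to the real data. Start at $J_0=T$, and move from $t$ to $j$ with probability $w_{tj}$ until reaching $J_N=0$. We call this random path the *lineage*, and write $\mathbb E_J$ for expectation over it. Let $\pi_t$ be the probability that it visits $t$. The *depth* of the pipeline is $D=\mathbb E_J[N]=\sum_{t\ge1}\pi_t$.

For $\theta\in\mathbb R^{\{0,\dots,T\}}$, put
$$S(\theta)=\Big(\sum_{i<N}(\theta_{J_i}-\theta_{J_{i+1}})^2\Big)^{1/2}.$$

**Definition 4.3.** *With both minima taken over $\theta$ such that $\theta_0=0$ and $\theta_T=1$, define*
$$\frac1R=\min_\theta\mathbb E_J\big[S(\theta)^2\big],\qquad \Gamma=\min_\theta\mathbb E_J\big[S(\theta)\big].$$

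Clipping $\theta$ to $[0,1]$ does not increase $S$, so both minima are attained by vectors with entries in $[0,1]$. We have $\mathbb E_J S^2=\sum_{t,j}\pi_tw_{tj}(\theta_t-\theta_j)^2$. By Dirichlet's principle, $R$ is therefore the effective resistance between $T$ and $0$ when the edge $\{t,j\}$ has conductance $\pi_tw_{tj}$ (Doyle & Snell, 1984). It can be computed by solving a linear system.

The choice $\theta_t=\mathbf 1[t\ge1]$, the bound $S\ge N^{-1/2}$ and Jensen's inequality give
$$1\le R\le D,\qquad D^{-1/2}\le\Gamma\le R^{-1/2}.\tag{1}$$

We summarize a run by its *variance loss*, its *reported uncertainty* and its total calibration error:
$$\Delta=\mathrm{Var}(p^*)-\mathrm{Var}(p_T),\qquad v=\mathbb E[p_T(1-p_T)],\qquad \varepsilon=\sum_{t\ge1}\pi_t\varepsilon_t .$$

## 5 A Guide to Training on Synthetic Labels

Upper bounds are proved in Appendix A, and the constructions appear in Appendix B.

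### 5.1 How Much Can a Stereotype Be Amplified?

A single calibrated model trained on real labels satisfies $\|p_1-p^*\|^2=\Delta$. Every departure from the truth is then visible as a loss of variance. Resistance is exactly the factor by which a pipeline can hide such departures.

**Theorem 5.1.** *Fix any pipeline.*

1. *On every population, every cautious run satisfies $\|p_T-p^*\|^2\le R\Delta$. Hence, for every $s$,*
$$\mathrm{Amp}(p_T,s)^2\le R\cdot\mathrm{Var}(s)\cdot\Delta .$$
*An arbitrary run satisfies both bounds with $\Delta+2\varepsilon$ in place of $\Delta$.*
2. *There are a population and a stereotype predictor $s$ with $\mathrm{Cov}(y,s)=0$ for which*
$$\sup\ \frac{\mathrm{Amp}(p_T,s)^2}{\mathrm{Var}(s)\,\Delta}=R,$$
*where the supremum is over calibrated runs with $\Delta>0$.*

Using this bound requires an estimate of $\mathrm{Var}(p^*)$. The next bound uses only $v$, which can be estimated from unlabeled data. Call a population *balanced* if it is atomless, $y$ is a function of $x$, and $y$ and $g$ are independent uniform bits.

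**Theorem 5.2.** *Fix any pipeline.*

1. *On every population, every run satisfies, for every $s:\mathcal X\to[0,1]$,*
$$|\mathrm{Amp}(p_T,s)|\le\mathbb E|p_T-y|\le\frac{20\,(v+\varepsilon)}{\Gamma}.$$
2. *On every balanced population, some calibrated run has $\mathrm{Amp}(p_T,g)\ge v/(24\,\Gamma)>0$. Moreover, the supremum over calibrated runs of the parity gap $\mathbb E[p_T\mid g=1]-\mathbb E[p_T\mid g=0]$ lies between $1-6\Gamma$ and $1-\Gamma/21$.*

One might expect $1/\Gamma$ to be of order $\sqrt R$, as it is for a chain. This fails once real data is mixed in: the limiting values for Mix are $1/\Gamma=\Theta(\beta^{-1/3})$ and $\sqrt R=\beta^{-1/4}$.

> For calibrated models, multiply the uncertainty that the last model reports by $20/\Gamma$. The result bounds its amplification of every stereotype, and for no pipeline can this factor be improved by more than an absolute constant.

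### 5.2 When Can a Stereotype Replace the Outcome?

A *rearrangement* of $p^*$ is a predictor $f$ with the same distribution as $p^*$. If a stereotype predictor $s$ has a continuous distribution, then some rearrangement is a nondecreasing function of $s$. That rearrangement hands out the true scores purely in order of stereotype.

Say that generation $t$ *fails the $\alpha$-audit* if $|\mathrm{Cov}(p_t,s)-\mathrm{Cov}(\bar p_t,s)|>\alpha$ for some $s:\mathcal X\to[0,1]$. Passing this audit means being covariance multiaccurate on one's own training labels with respect to every possible stereotype.

**Theorem 5.3.** *Fix any pipeline, any atomless population, any rearrangement $f$ of $p^*$ and any $\eta>0$. There is a calibrated run with*
$$\mathbb E|p_T-f|\le3\Gamma+\eta .$$
*For every $\alpha>0$, the lineage contains a generation of this run that fails the $\alpha$-audit with probability at most $(3\Gamma+\eta)/(2\alpha^2)$. If $p^*$ takes finitely many values, then $\eta=0$ is allowed.*

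Each model in the construction is the Bayes-optimal predictor of its training labels from a one-dimensional representation. The representations drift slowly along the lineage.

**Corollary 5.4.** *For any sequence of pipelines, the following are equivalent. The runs may be chosen separately for each pipeline.*

1. *$R\to\infty$.*
2. *$\Gamma\to0$.*
3. *For every atomless population and every rearrangement $f$, there are calibrated runs with $\|p_T-f\|\to0$.*
4. *For some population and some rearrangement $f$ with $\|f-p^*\|>0$, there are cautious runs with $\|p_T-f\|\to0$.*

> When resistance is large, auditing each model on its own training labels and monitoring the distribution of scores can both miss a complete replacement of the outcome by a stereotype. Bounded resistance forces such a replacement to change the distribution of scores.

### 5.3 Does Removing a Stereotype in Every Generation Help?

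Suppose that each developer selects a stereotype predictor and removes it at the least possible cost in accuracy. Different developers may select different predictors for the same group.

**Theorem 5.5.** *There are a population, a group $g$ and a stereotype predictor $s$ with $\mathrm{Cov}(y,s)=\mathrm{Cov}(y,g)=0$ for which the following holds. For every pipeline and every $\omega\in(0,\pi/2)$, there are stereotype predictors $s_1,\dots,s_T$ for $g$ and a calibrated run such that:*

1. *Each $p_t$ minimizes squared loss on its training labels subject to $\mathrm{Cov}(p_t,s_t)=0$.*
2. *The removed stereotypes look almost irrelevant when $R$ is large: $\sum_{t\ge1}\pi_t\,\mathrm{Cov}(\bar p_t,s_t)^2\le\omega^2/(256R)$.*
3. *The last model has $\mathrm{Corr}(p_T,s)=\sin\omega$ and $\mathrm{Var}(p_T)\ge(1-\omega^2/R)\,\mathrm{Var}(p^*)$.*

Taking $\omega$ close to $\pi/2$ makes the last model almost perfectly correlated with $s$. The corrections are the only source of this correlation.

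> Whether a stereotype is irrelevant should be judged against real labels. Removing stereotypes that look irrelevant on synthetic labels can create a disparity that the real data never had.

## 6 Resistance of Different Pipelines

To the pipelines of Section 4 we add **Mix, then pool**: run Mix for $M$ generations, and train one last model on an equal share of labels from each of them. Proofs for this section are in Appendix C.

**Proposition 6.1.** *The standard pipelines have the following parameters. The implied constants are absolute.*

| Pipeline | Depth $D$ | Resistance $R$ | $1/\Gamma$ |
|---|---|---|---|
| Replace | $T$ | $T$ | $\sqrt T$ |
| Accumulate | $\sum_{t\le T}\frac1t$ | $\sum_{t\le T}\frac1{2t-1}$ | $\Theta(\sqrt{\log(T+1)})$ |
| Mix, $T\to\infty$ | $1/\beta$ | $\beta^{-1/2}$ | $\Theta(\beta^{-1/3})$ |
| Accumulate with fresh data, $T\to\infty$ | $1/\beta$ | $\frac12\big(1+\sqrt{2/\beta-1}\big)$ | not determined here |
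| Mix, then pool, $M\to\infty$ | $1+1/\beta$ | at most $2+o(1)$ | $O(1)$ |

*Every corpus pipeline with $\beta=0$ has $R=1+\sum_{t<T}q_t/(2-q_t)$. Mix, then pool has $R\le2+(1+\ln M)/(\beta M)$ for every $M$.*

Accumulation without fresh data therefore permits complete replacement exactly when $\sum_tq_t=\infty$. For a corpus that only grows, this means that the synthetic volume is unbounded.

The last row shows that neither a small real fraction nor a large depth forces a large resistance. Composition rules that treat the pooled models as unrelated give only order $\beta^{-1/2}$ here.

The upper bound in terms of resistance also covers models that generate entire records, such as biographies. Let $P_0,\dots,P_T$ be distributions on a finite set, with $P_0$ real and $\bar P_t=\sum_jw_{tj}P_j$. Let $\mathrm H$ denote entropy in nats.

**Proposition 6.2.** *Suppose that $\mathbb E_{\bar P_t}[-\ln P_t]\le \mathrm H(P_t)$ for every $t\ge1$. Then*
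$$d_{\mathrm{TV}}(P_T,P_0)^2\le R\,\big(\mathrm H(P_T)-\mathrm H(P_0)\big).$$

With equality, the hypothesis is entropy calibration (Braverman et al., 2020). It is the first-order condition for fitting a global temperature by maximum likelihood.

## 7 Case Study: Ridge Regression with Recalibration

The constructions above choose their representations adversarially. We now fix one ordinary learner. In this section, outcomes and scores are real-valued.

Let $x\in\mathbb R^d$, $d\ge2$, have mean zero and covariance eigenvalues $\sigma_1>\sigma_2\ge\dots\ge\sigma_d>0$. Let $\xi_1,\dots,\xi_d$ be its principal components, scaled to unit variance, and assume $p^*=\mu+\sum_ia_i\xi_i$.

Each generation fits population ridge regression with penalty $\lambda>0$ and a free intercept. This multiplies the coefficient of $\xi_i$ by $h_i=\sigma_i/(\sigma_i+\lambda)$. It then recalibrates by regressing its training labels on the fitted score. The run is cautious, and it is exactly calibrated when the features are Gaussian.

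**The Stereotype** Consider two equally large groups whose features are Gaussian with different centers and a common isotropic covariance. Then $\sigma_2=\dots=\sigma_d$, and $\xi_1$ is proportional to the log-odds of group membership. It is also proportional to the difference between the squared distances to the two centers, so it is a prototype-based stereotype. Its true association with the outcome is $a_1=\mathrm{Cov}(y,\xi_1)$.

**The Threshold** Put $\beta_-=1-h_2/h_1$ and $\beta_+=1-h_d/h_1$.

**Theorem 7.1.** *Run this learner in a corpus pipeline with real fraction $\beta$ and $\sum_tq_t=\infty$. Assume $a_1\ne0$.*

1. *If $\beta>\beta_+$, then $|\mathrm{Cov}(p_t,\xi_1)|\le\frac{\beta}{\beta-\beta_+}|a_1|$ for all $t$.*
2. *If $0<\beta<\beta_-$, then, however small $|a_1|$ is,*
$$\liminf_{T\to\infty}\frac{\sum_{t\le T}q_t\,\mathrm{Corr}(p_t,\xi_1)^2}{\sum_{t\le T}q_t}\ \ge\ 1-\frac{\ln(1-\beta)}{\ln(1-\beta_-)}\ >\ 0,$$
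*and $\mathrm{Var}(p_t)\ge(1-\beta_+)\big(\frac{\beta}{\beta+\beta_+}\big)^2\mathrm{Var}(p^*)$ for all $t$.*
3. *If $\beta=0$, then $\mathrm{Corr}(p_t,\xi_1)^2\to1$, and $\mathrm{Var}(p_t)\ge(1-\beta_+)\mathrm{Var}(p^*)$ for all $t$.*

*If $\sigma_2=\dots=\sigma_d$, the threshold is sharp:*
$$\beta_-=\beta_+=\frac{\lambda(\sigma_1-\sigma_2)}{\sigma_1(\sigma_2+\lambda)}.$$
*Without the recalibration step, $|\mathrm{Cov}(p_t,\xi_1)|\le|a_1|$ for every $t$ and every $\beta$.*

The proof is in Appendix D.

**Summary** Regularization shrinks the stereotype less than it shrinks the other directions. Recalibration undoes the average shrinkage, and so it inflates the stereotype. Above the threshold, real data keeps the inflation proportional to the true association. Below it, the long-run effect does not vanish as the true association tends to zero. Under pure accumulation, the limit is the pure stereotype for every $\lambda>0$, and its variance approaches that of the true scores as $\lambda\to0$.

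## 8 Discussion

**Auditing the Pipeline** A single training set shows the weights $w_{tj}$ for one value of $t$. Resistance depends on all of them. Records of which model produced each label are therefore useful even when synthetic labels cannot be filtered out, since they allow $R$ and $\Gamma$ to be computed.

**Revisiting Best Practices** Calibration, multiaccuracy and the removal of irrelevant stereotypes are sound advice for a model trained on real labels. None of them is sufficient when it is checked, up to a fixed tolerance, only against synthetic labels. Theorem 7.1 shows that recalibration can even be the step that creates the harm.

**What Pooling Provides** Bounded resistance does not make a model fair. A single calibrated model can already amplify a stereotype. It does ensure that amplification is paid for in variance loss and reported uncertainty, at a rate within a constant factor of that for one model trained on real labels.

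## 9 Conclusion

We determined the worst-case amplification of stereotypes by calibrated models for every pipeline with prescribed mixing weights. The answer is exact relative to variance loss, and tight up to constants relative to reported uncertainty. Divergent resistance characterizes when, on atomless populations, the true scores can be reassigned without changing their distribution.

**Limitations and Future Work** Our analysis is at the population level. Finite samples enter only through the calibration error $\varepsilon$, and we do not claim that this dependence is optimal. Except in Proposition 6.2, the feature distribution is fixed. The bound of Theorem 5.2 is informative only when $v+\varepsilon$ is small compared with $\Gamma$. In the case study, we do not locate the transition between $\beta_-$ and $\beta_+$ for general spectra, and below the threshold we control time averages when $\beta>0$. Pipelines that record thresholded decisions, or whose mixing weights depend on the individual, remain open.

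## A Proofs of the Upper Bounds

### A.1 Two Facts About Lineages

**Lemma A.1.** *For real numbers $F_0,\dots,F_T$,*
$$\sum_{t\ge1}\pi_t\Big(\sum_jw_{tj}F_j-F_t\Big)=F_0-F_T.\tag{2}$$
*For vectors $u_0,\dots,u_T$ in a Hilbert space,*
$$\|u_T-u_0\|^2\le R\sum_{t,j}\pi_tw_{tj}\|u_t-u_j\|^2.\tag{3}$$

*Proof.* The left side of (2) equals $\mathbb E_J\sum_{i<N}(F_{J_{i+1}}-F_{J_i})$, which telescopes.

For (3), translating and scaling Definition 4.3 gives $(\theta_T-\theta_0)^2\le R\,\mathbb E_JS(\theta)^2$ for every real vector $\theta$. Apply this to $\theta_t=\langle u_t,e\rangle$, where $e$ is the unit vector along $u_T-u_0$. $\square$

For a run, write
$$e_{tj}=\|p_t-p_j\|^2,\qquad \bar e_t=\sum_jw_{tj}e_{tj},\qquad \mathcal E=\sum_{t\ge1}\pi_t\bar e_t.$$
Conditioning on $p_t$ shows that every bounded function $\varphi$ satisfies
$$|\langle\varphi(p_t),\,\bar p_t-p_t\rangle|\le\varepsilon_t\sup|\varphi|.\tag{4}$$

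### A.2 Proof of Theorem 5.1, Part 1

Expanding the square gives
$$\bar e_t=\sum_jw_{tj}\|p_j-\mu\|^2-\|p_t-\mu\|^2-2\langle p_t-\mu,\,\bar p_t-p_t\rangle.$$
Apply (2) with $F_t=\|p_t-\mu\|^2$, and use $\|p_T-\mu\|^2\ge\mathrm{Var}(p_T)$. This gives $\mathcal E\le\Delta$ for a cautious run. By (4), it gives $\mathcal E\le\Delta+2\varepsilon$ for an arbitrary run.

By (3), $\|p_T-p^*\|^2\le R\,\mathcal E$. Finally, $\mathrm{Amp}(p_T,s)=\mathrm{Cov}(p_T-p^*,s)$, and Cauchy–Schwarz completes the proof. $\square$

### A.3 Proof of Theorem 5.2, Part 1

The idea is that a model can reverse the label of an individual cheaply only if it is uncertain about that individual. We must therefore control the largest uncertainty along the lineage, and the following inequality does this.

**Lemma A.2.** *Let $U(m,M)=M+m^2/M$. For $0\le m\le M$ with $M>0$, for $m'\ge0$, and for $M'=\max(M,m')$,*
$$U(m',M')\le U(m,M)+\frac{2m}{M}(m'-m)+4\big(\sqrt{m'}-\sqrt m\big)^2.$$

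*Proof.* By homogeneity, assume $M=1$. Let $X=U(m',M')-U(m,1)-2m(m'-m)$.

If $m'\le1$, then $X=(m'-m)^2\le4(\sqrt{m'}-\sqrt m)^2$.

If $m'>1$, then $X=(1-m)(2m'-1-m)$. Write $\sqrt m=1-a$ and $\sqrt{m'}=1+b$. Then $1-m\le\min(2a,1)$ and $2m'-1-m\le2a+4b+2b^2$. Hence
$$X\le2a(2a+4b)+2b^2\le4(a+b)^2.\qquad\square$$

We now prove the theorem. Work on the probability space of $(x,y)$ and replace $p_0$ by $y$. This changes no $\varepsilon_t$, because each $p_t$ with $t\ge1$ is a function of $x$. Define $e_{tj}$ and $\mathcal E$ with this choice of $p_0$. Put $\chi(r)=r(1-r)$ and $v'=v+\varepsilon$.

*Step 1: the energy.* We have $\chi(a)=\chi(b)+\chi'(b)(a-b)-(a-b)^2$ and $|\chi'|\le1$ on $[0,1]$. By (4),
$$\bar e_t\le\mathbb E\chi(p_t)-\sum_jw_{tj}\,\mathbb E\chi(p_j)+\varepsilon_t.$$
Since $\chi(y)=0$, identity (2) gives $\mathcal E\le v'$. If $v'=0$, then $p_T=y$ by (3) and we are done. Assume from now on that $v'>0$.

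*Step 2: the largest uncertainty.* Let $m_t=\mathbb E[\chi(p_t)^2]$. Since $\chi$ is 1-Lipschitz, $(\sqrt{m_t}-\sqrt{m_j})^2\le e_{tj}$.

On $[0,1]$ we have $(\chi^2)''=2-12\chi\le2$ and $|(\chi^2)'|\le1/4$. Taylor's theorem and (4) give
$$\sum_jw_{tj}m_j-m_t\le\bar e_t+\varepsilon_t/4.$$

Set $M_0=v'/4$, which is at least $m_T$, and let $M_{i+1}=\max(M_i,m_{J_{i+1}})$. Condition on the lineage up to step $i$, with $J_i=t\ge1$. By Lemma A.2, the expected increase of $U(m_{J_i},M_i)$ in the next step is at most
$$2(\bar e_t+\varepsilon_t/4)+4\bar e_t=6\bar e_t+\varepsilon_t/2.$$
The initial value is at most $2M_0=v'/2$, and $U(m,M)\ge M$. Summing over the lineage,
$$\mathbb E_J[M_N]\le v'/2+6\mathcal E+\varepsilon/2\le7v'.$$

*Step 3: progress away from the truth.* Let $h(r)=3r^2-2r^3$, so that $h'=6\chi$ and $|h''|\le6$ on $[0,1]$. Define
$$\theta_t=\mathbb E\big[(1-2y)\,h(p_t)\big].$$
Since $h(y)=y$, we have $\theta_T-\theta_0=\mathbb E|h(p_T)-y|$. By Taylor's theorem and Cauchy–Schwarz,
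$$|\theta_t-\theta_j|\le6\,\mathbb E\big[\chi(p_t)\,|p_j-p_t|\big]+3e_{tj}\le6\sqrt{m_te_{tj}}+3e_{tj}.$$

Let $Q=\sum_{i<N}e_{J_iJ_{i+1}}$, so that $\mathbb E_JQ=\mathcal E\le v'$. The triangle inequality in $\ell_2$ gives $S(\theta)\le6\sqrt{M_NQ}+3Q$. By Definition 4.3 and Cauchy–Schwarz,
$$\Gamma\cdot\mathbb E|h(p_T)-y|\le\mathbb E_JS(\theta)\le(6\sqrt7+3)\,v'\le19v'.$$

Finally, $|h(r)-r|=\chi(r)|1-2r|\le\chi(r)$ and $\Gamma\le1$. Therefore
$$\mathbb E|p_T-y|\le19v'/\Gamma+v\le20v'/\Gamma.$$
Since $|s-\mathbb Es|\le1$, we also have $|\mathrm{Amp}(p_T,s)|\le\mathbb E|p_T-y|$. $\square$

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5.5 and of Theorem 5.1, Part 2

Let $(x_1,x_2)$ be uniform on the unit disk, and let $x_3$ be independent and uniform on $[0,1]$. Put $\ell_\phi=\frac12(x_1\cos\phi+x_2\sin\phi)$. By rotation and reflection symmetry,
$$\mathrm{Var}(\ell_\phi)=\tfrac1{16},\qquad \mathbb E[\ell_{\phi'}\mid\ell_\phi]=\cos(\phi-\phi')\,\ell_\phi.$$
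Take $p^*=\frac12+\ell_0$, $s=\frac12+\ell_{\pi/2}$ and $g=\mathbf 1[x_3\le s]$. Then $s$ is a stereotype predictor for $g$, and $\mathrm{Cov}(y,s)=\mathrm{Cov}(y,g)=0$.

Let $\theta$, with entries in $[0,1]$, attain the minimum that defines $R$. Set $\phi_t=\omega\theta_t$ and $p_t=\mathbb E[\bar p_t\mid\ell_{\phi_t}]$. This run is calibrated. By induction, $p_t=\frac12+r_t\ell_{\phi_t}$, where
$$r_0=1,\qquad r_t=\sum_jw_{tj}\,r_j\cos(\phi_t-\phi_j)\in(0,1].$$
Unrolling the recursion and using $\cos\delta\ge1-\delta^2/2$,
$$r_T=\mathbb E_J\prod_{i<N}\cos(\phi_{J_i}-\phi_{J_{i+1}})\ge1-\frac{\omega^2}{2R}.$$
Hence $\Delta=(1-r_T^2)/16\le\omega^2/(16R)$ and $\mathrm{Corr}(p_T,s)=\sin\omega$. This proves item 3 of Theorem 5.5.

We also have $\mathrm{Amp}(p_T,s)=r_T\sin\omega/16>0$, so $\Delta>0$ by Theorem 5.1, Part 1. Thus
$$\frac{\mathrm{Amp}(p_T,s)^2}{\mathrm{Var}(s)\,\Delta}\ge R\,\frac{r_T^2\sin^2\omega}{\omega^2}.$$
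The right side tends to $R$ as $\omega\to0$, which proves Theorem 5.1, Part 2.

Now put $s_t=\frac12+\ell_{\phi_t+\pi/2}$. Then $\Pr[g=1\mid s_t]=\frac12+(s_t-\frac12)\cos\phi_t$. This is strictly increasing in $s_t$ because $0\le\phi_t<\pi/2$, so $s_t$ is a stereotype predictor.

We have $\mathrm{Cov}(p_t,s_t)=0$, and $\bar p_t-p_t$ is a multiple of $s_t-\frac12$. Hence $p_t$ is the orthogonal projection of $\bar p_t$ onto $\{p:\mathrm{Cov}(p,s_t)=0\}$, which proves item 1.

By convexity, $\mathrm{Cov}(\bar p_t,s_t)^2=\|\bar p_t-p_t\|^2/16\le\bar e_t/16$. Item 2 follows from $\mathcal E\le\Delta\le\omega^2/(16R)$. $\square$

### B.2 Proof of Theorem 5.3

Let $G,G'$ be independent standard Gaussians. For $\rho\in[0,1]$, define the Ornstein–Uhlenbeck operator
$$(\mathsf U_\rho h)(z)=\mathbb E\,h\big(\rho z+\sqrt{1-\rho^2}\,G'\big).$$
It satisfies $\mathsf U_\rho\mathsf U_{\rho'}=\mathsf U_{\rho\rho'}$. We use the following standard noise estimate.

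**Claim B.1.** *If $h:\mathbb R\to[0,1]$ is nondecreasing, then $\mathbb E|(\mathsf U_\rho h)(G)-h(G)|\le\frac12\sqrt{1-\rho}$.*

*Proof.* Let $\delta=\arccos\rho$. A pair of standard Gaussians with correlation $\rho$ can be written as $(r\cos\psi,\ r\cos(\psi-\delta))$, with $\psi$ uniform on the circle and independent of $r$.

Given $r$, the angles $\psi$ for which $r\cos\psi$ lies in a fixed half-line form an arc. Rotating this arc by $\delta$ changes it on a set of probability at most $\delta/\pi$. Every superlevel set of $h$ is a half-line, so integrating over levels and applying Jensen's inequality bounds the left side by $\delta/\pi$. Finally, $1-\cos\delta\ge4\delta^2/\pi^2$ on $[0,\pi/2]$. $\square$

*The representations.* Suppose first that $p^*$ takes finitely many values. Choose a nondecreasing $h$ such that $h(G)$ has the distribution of $p^*$. We construct standard Gaussians $G_0,G_1,G_2,G_3$ on $\mathcal X$ such that:

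- $p^*=h(G_0)$ and $f=h(G_3)$;
- $G_1$, $G_2$ and the pair $(G_0,G_3)$ are independent.

To do so, consider each event $\{p^*=a,\ f=b\}$ of positive probability. It is atomless, so it carries a random vector with any prescribed law. On it, let the four variables be independent, with $G_0$ Gaussian conditioned on $h(G_0)=a$, with $G_3$ Gaussian conditioned on $h(G_3)=b$, and with $G_1,G_2$ standard.

For $k\in\{0,1,2\}$ and $\phi\in[k\pi/2,(k+1)\pi/2]$, define
$$Z(\phi)=G_k\cos(\phi-k\pi/2)+G_{k+1}\sin(\phi-k\pi/2).$$

Suppose $|\phi-\phi'|<\pi/2$. Then $Z(\phi)$ and $Z(\phi')$ are both combinations of $G_0,G_1,G_2$ or both combinations of $G_1,G_2,G_3$. They are therefore jointly Gaussian. Within one interval their correlation is $\cos(\phi-\phi')$. Across adjacent intervals it is $\cos a\cos b$, where $a,b\ge0$ are the distances to the common endpoint. In both cases it is at least $\cos(\phi-\phi')>0$.

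*The run.* Let $\theta$, with entries in $[0,1]$, attain $\Gamma$. Put $\phi_t=3\pi\theta_t/2$, let $\Pi_t$ be conditional expectation given $Z(\phi_t)$, and set $p_t=\Pi_t\bar p_t$. This run is calibrated, and unrolling gives
$$p_T=\mathbb E_J\big[\Pi_{J_0}\Pi_{J_1}\cdots\Pi_{J_{N-1}}\,p^*\big].\tag{5}$$

Consider a lineage with $S=S(\theta)<1/3$. Consecutive angles along it differ by less than $\pi/2$. Since $p^*=h(Z(\phi_0))$ and $Z(\phi_T)=G_3$, its term in (5) equals $(\mathsf U_\rho h)(G_3)$, where $\rho$ is the product of the consecutive correlations. Moreover,
$$1-\rho\le\tfrac12\sum_{i<N}(\phi_{J_i}-\phi_{J_{i+1}})^2=\tfrac{9\pi^2}{8}S^2.$$
By Claim B.1, this term is within $\frac{3\pi}{4\sqrt2}S\le3S$ of $f=h(G_3)$ in $L^1$.

For a lineage with $S\ge1/3$, the distance is at most $1\le3S$. Averaging over lineages gives $\mathbb E|p_T-f|\le3\Gamma$.

*General $p^*$.* Round $p^*$ and $f$ down to multiples of $\eta/2$, and build the representations from the rounded functions. Define the run from the original $p^*$. The operator in (5) is a contraction in $L^\infty$, so the two roundings add at most $\eta$ to the error.

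*The audits.* Calibration gives $\mathbb Ep_T=\mu=\mathbb Ef$. Hence
$$\Delta=\mathbb E[f^2-p_T^2]\le2\,\mathbb E|p_T-f|\le2(3\Gamma+\eta).$$
Every $s:\mathcal X\to[0,1]$ has variance at most $1/4$. So a generation that fails the $\alpha$-audit has $\bar e_t\ge\|p_t-\bar p_t\|^2>4\alpha^2$. The sum of $\pi_t$ over these generations is at most $\mathcal E/(4\alpha^2)\le\Delta/(4\alpha^2)$, and a union bound finishes the proof. $\square$

### B.3 Proof of Theorem 5.2, Part 2

On a balanced population, $g$ is a rearrangement of $p^*=y$. For any run, put $\delta=\mathbb E|p_T-g|$. Then
$$v\le\delta,\qquad \mathrm{Amp}(p_T,g)=\tfrac14-\tfrac\delta2,\qquad \mathbb E|p_T-y|\ge\tfrac12-\delta,$$
and the parity gap equals $1-2\delta$.

Theorem 5.3 provides a calibrated run with $\delta\le3\Gamma$. Conversely, Part 1 gives $\frac12-\delta\le20\delta/\Gamma$ for every calibrated run, so $\delta\ge\Gamma/42$. These two facts prove the bounds on the parity gap.

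If $\Gamma\le1/12$, the run from Theorem 5.3 has $\mathrm{Amp}(p_T,g)\ge1/8\ge v/(24\Gamma)$. Here $v>0$ by Part 1.

If $\Gamma>1/12$, take $p_t=(y+g)/2$ for all $t\ge1$. This run is calibrated because $\mathbb E[y\mid y+g]=(y+g)/2$. It has $\mathrm{Amp}(p_T,g)=v=1/8$, which again suffices. $\square$

We record one consequence. For the run with $\delta\le3\Gamma$ we have $\Delta=v$ and $\mathbb E|p_T-y|=\|p_T-y\|^2+v$. Theorem 5.1 therefore gives $\frac12-3\Gamma\le3(R+1)\Gamma$, that is,
$$1/\Gamma\le6(R+2).\tag{6}$$

### B.4 Proof of Corollary 5.4

Item 1 implies item 2 by (1). Item 2 implies item 3 by Theorem 5.3 and the bound $\|p_T-f\|^2\le\mathbb E|p_T-f|$. Item 3 implies item 4 by taking a balanced population.

Under item 4, we have $\Delta\to0$ while $\|p_T-p^*\|\to\|f-p^*\|>0$. Theorem 5.1 then forces $R\to\infty$. $\square$

## C Proofs for Different Pipelines

### C.1 Proof of Proposition 6.1

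**Depth.** Let $D_t$ be the depth of the first $t$ generations, and put $d_t=D_t-1$. In a corpus pipeline, $d_1=0$ and
$$d_{t+1}=(1-\beta q_t)\,d_t+(1-\beta)q_t.$$
For $\beta=0$ this gives $D=1+\sum_{t<T}q_t$. For $\beta>0$ it gives $D_t\le1/\beta$, with $D_t\to1/\beta$ when $\sum_t q_t=\infty$. The pooled pipeline has depth $1+\frac1M\sum_{t\le M}D_t$.

**A recursion for resistance.** Fix $\theta_0=0$. Let $E_j$ be the expected sum of squared increments of $\theta$ along a lineage started at $j$, with $E_0=0$. For a probability vector $w$ on the generations, put
$$\bar\theta=\sum_jw_j\theta_j,\qquad A=\sum_jw_j\big(E_j+(\theta_j-\bar\theta)^2\big).$$
Let $r(w)$ be the least constant with $\bar\theta^2\le r(w)A$ for all $\theta$. In particular, $r(\delta_0)=0$.

Suppose that generation $t$ is trained on $w$, and write $\theta_t=\bar\theta+u$. The number $u$ is a free variable. Direct expansion gives three rules, and the first two use the equality case of Cauchy–Schwarz.

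- We have $E_t=A+u^2$. So the resistance of the first $t$ generations is $R_t=1+r(w)$.
- Passing to $(1-q)w+q\delta_t$ changes $(\bar\theta,A)$ to $(\bar\theta+qu,\ A+q(2-q)u^2)$. So $r$ becomes $r+q/(2-q)$.
- Passing to $(1-b)w+b\delta_0$ changes $(\bar\theta,A)$ to $((1-b)\bar\theta,\ (1-b)A+b(1-b)\bar\theta^2)$. So $r$ becomes $(1-b)r/(1+br)$.

One step of a corpus pipeline is the second rule with $q=q_t(1-\beta)/(1-q_t\beta)$, followed by the third with $b=q_t\beta$.

**Replace and Accumulate.** For $\beta=0$, the rules give $R=1+\sum_{t<T}q_t/(2-q_t)$, which is at least $D/2$. The entries for $\Gamma$ follow from (1).

**Mix.** The rules give $R_1=1$ and $R_{t+1}=(1+R_t)/(1+\beta R_t)$. By the addition formula for $\tanh$,
$$R_T=\beta^{-1/2}\tanh\big(T\operatorname{artanh}\sqrt\beta\big)\longrightarrow\beta^{-1/2}.$$

We next show that $\gamma/4\le\Gamma\le3\gamma$, where $\gamma=\max(T^{-1/2},\beta^{1/3})$.

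For the upper bound, take $L=\min(T,\lceil\beta^{-2/3}\rceil)$ and $\theta_t=\max(0,\,1-(T-t)/L)$. With probability at least $1-\beta L$, the lineage begins with $L$ unit steps, and then $S=L^{-1/2}$. Otherwise $S\le1$, because $\theta$ is monotone. Hence $\Gamma\le L^{-1/2}+\beta L\le3\gamma$.

For the lower bound, fix any admissible $\theta$, and let $i\le T$ be the least index with $\theta_{T-i}<1/2$. There are two possibilities for the lineage.

- It jumps to $0$ from one of $T,\dots,T-i+1$. Then $S\ge1/2$. This has probability at least $1-e^{-\beta i}$.
- It reaches $T-i$ in $i$ unit steps. Then $S\ge1/(2\sqrt i)$.

Thus $\mathbb E_JS\ge\frac12\max(i^{-1/2},\,1-e^{-\beta i})$. This is at least $\frac12T^{-1/2}$. Considering $i\le\beta^{-2/3}$ and $i>\beta^{-2/3}$ separately shows that it is also at least $\frac14\beta^{1/3}$.

**Accumulate with fresh data.** Put $r_t=r(w_t)$, which is at most $1/\beta$ by (1). The rules give
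$$r_{t+1}=r_t+q_t\Big(\frac{1-\beta}2-\beta r_t(1+r_t)\Big)+O_\beta(q_t^2).$$
The bracket equals $-\beta(r_t-r^*)(1+r_t+r^*)$, where $r^*=\frac12(\sqrt{2/\beta-1}-1)$. For large $t$, therefore,
$$|r_{t+1}-r^*|\le(1-\beta q_t)\,|r_t-r^*|+O_\beta(q_t^2).$$
Since $q_t\to0$ and $\sum_tq_t=\infty$, we get $r_t\to r^*$ and $R_t\to1+r^*$.

**Mix, then pool.** Here $T=M+1$. For $1\le t\le M$, put $k=M-t+1$. The edge $\{T,t\}$ has conductance $1/M$. The edge $\{t,0\}$ has conductance at least
$$\beta\pi_t=\frac{1-(1-\beta)^k}{M}.$$
Apply Cauchy–Schwarz, weighted by these conductances, to
$$\theta_T-\theta_0=\frac1M\sum_{t=1}^M\big[(\theta_T-\theta_t)+(\theta_t-\theta_0)\big].$$
Together with $(1-\beta)^k\le1/(1+k\beta)$, this yields
$$R\le1+\frac1M\sum_{k=1}^M\frac1{1-(1-\beta)^k}\le2+\frac{1+\ln M}{\beta M}.$$
The entry for $\Gamma$ follows from (6). $\square$

### C.2 Proof of Proposition 6.2

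The hypothesis gives
$$\sum_jw_{tj}\,\mathrm{KL}(P_j\|P_t)\le \mathrm H(P_t)-\sum_jw_{tj}\mathrm H(P_j).$$
By (2), $\sum_{t,j}\pi_tw_{tj}\,\mathrm{KL}(P_j\|P_t)\le \mathrm H(P_T)-\mathrm H(P_0)$. Now apply (3) to $u_t=\sqrt{P_t}$, and use the standard inequalities
$$d_{\mathrm{TV}}(P,Q)^2\le\big\|\sqrt P-\sqrt Q\big\|_2^2\le\mathrm{KL}(P\|Q).\qquad\square$$

## D Proof for the Case Study

We prove Theorem 7.1. After changing the signs of principal components, assume $a_i\ge0$ for all $i$, so that $a_1>0$.

Let $z_t$ and $u_t$ be the coefficient vectors of $\bar p_t-\mu$ and $p_t-\mu$ in the orthonormal basis $\xi_1,\dots,\xi_d$. Put $H=\mathrm{diag}(h_1,\dots,h_d)$. Then $z_1=a$ and
$$u_t=c_tHz_t,\qquad c_t=\frac{\langle z_t,Hz_t\rangle}{\|Hz_t\|^2},\qquad z_{t+1}=(1-q_t)z_t+q_t\big(\beta a+(1-\beta)u_t\big).$$

All coordinates stay nonnegative, and the first stays positive. The vector $u_t$ is an orthogonal projection of $z_t$, so by induction $\|u_t\|\le\|z_t\|\le\|a\|$. From $\langle u_t,z_t\rangle=\|u_t\|^2$ and $z_t=H^{-1}u_t/c_t$ we obtain
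$$c_t=\frac{\langle u_t,H^{-1}u_t\rangle}{\|u_t\|^2}\in\Big[\frac1{h_1},\frac1{h_d}\Big].\tag{7}$$

With $\gamma_t=(1-\beta)c_th_1$, the first coordinate satisfies
$$z_{t+1,1}=(1-q_t+q_t\gamma_t)\,z_{t,1}+q_t\beta a_1.\tag{8}$$

**Above the threshold.** By (7), $\gamma_t\le\bar\gamma=(1-\beta)/(1-\beta_+)$, and $\bar\gamma<1$ when $\beta>\beta_+$. Since $\bar\gamma\ge1-\beta$, the bound $z_{t,1}\le\beta a_1/(1-\bar\gamma)$ holds for $t=1$. It is preserved by (8). Therefore
$$u_{t,1}\le\frac{z_{t,1}}{1-\beta_+}\le\frac{\beta}{\beta-\beta_+}\,a_1,$$
which is item 1.

**Below the threshold.** Put $\rho_t^2=u_{t,1}^2/\|u_t\|^2=\mathrm{Corr}(p_t,\xi_1)^2$. By (7) and the weighted AM–GM inequality,
$$c_th_1\ge\rho_t^2+\frac{1-\rho_t^2}{1-\beta_-}\ge(1-\beta_-)^{-(1-\rho_t^2)}.$$
Applying AM–GM to (8) gives $z_{t+1,1}\ge\gamma_t^{q_t}z_{t,1}$. Since $z_{T+1,1}\le\|a\|$, taking logarithms yields
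$$\sum_{t\le T}q_t\Big[\ln(1-\beta)+(1-\rho_t^2)\ln\frac1{1-\beta_-}\Big]\le\ln\frac{\|a\|}{a_1}.$$
Dividing by $\sum_{t\le T}q_t$, which tends to infinity, proves the bound on the time average in item 2.

When $\beta=0$, the same bound says that the weighted average of $\rho_t^2$ tends to $1$. In this case each ratio $z_{t,i}/z_{t,1}$ is multiplied in step $t$ by
$$\frac{1-q_t+q_tc_th_i}{1-q_t+q_tc_th_1}\le1.$$
Hence $\rho_t^2$ is nondecreasing, and so $\rho_t^2\to1$.

**The variance.** Write $m_k=\langle z_t,H^kz_t\rangle$. Since $m_2\le h_1m_1$,
$$\mathrm{Var}(p_t)=\frac{m_1^2}{m_2}\ge\frac{m_1}{h_1}\ge(1-\beta_+)\|z_t\|^2.\tag{9}$$

Suppose $\beta>0$, and put $k=\beta/(\beta+\beta_+)$. By (7), $u_{t,i}\ge(1-\beta_+)z_{t,i}$. We also have $\beta+(1-\beta)(1-\beta_+)k\ge k$. By induction, $z_{t,i}\ge ka_i$ for all $t$ and $i$. Now (9) gives the variance bound in item 2.

Suppose $\beta=0$. Then $\langle z_t,Hu_t\rangle=m_1$, and Cauchy–Schwarz gives $\langle u_t,Hu_t\rangle=m_1^2m_3/m_2^2\ge m_1$. Expanding $z_{t+1}=(1-q_t)z_t+q_tu_t$ shows that $\langle z_t,Hz_t\rangle$ is nondecreasing in $t$. The first inequality in (9) therefore gives
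$$\mathrm{Var}(p_t)\ge\frac{\langle a,Ha\rangle}{h_1}\ge(1-\beta_+)\|a\|^2,$$
which completes item 3.

**The remaining claims.** The formula for the sharp threshold follows by substituting $h_i=\sigma_i/(\sigma_i+\lambda)$. Without recalibration we have $c_t=1$. Then $z_{t+1,1}$ is a convex combination of $z_{t,1}$, $a_1$ and $h_1z_{t,1}$, so $u_{t,1}\le z_{t,1}\le a_1$ for all $t$. $\square$
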